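\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Hb}{\mathcal{H}_{[\,]}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\PE}{\mathrm{PE}_\alpha}
\newcommand{\PEh}{\widehat{\mathrm{PE}}_\alpha}
\newcommand{\PEt}{\widetilde{\mathrm{PE}}_\alpha}
\newcommand{\gh}{\widehat{g}}
\newcommand{\gs}{g^{*}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\nb}{\bar{n}}

\title{Monotone Chaining\\ for Relative Pearson Divergence Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative Pearson divergence between two distributions can be estimated by
fitting their relative density-ratio with penalized least squares.
\citet{Yamada} obtained the non-parametric convergence rates of two such
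estimators under a bracketing entropy condition. Their proof depends on a
modulus-of-continuity theorem for empirical processes, which in turn requires
chaining with adaptive truncation and a peeling argument. We give a short proof of
the same rates, under the same assumptions, that quotes no result from empirical
process theory. Each function is approximated from below by an increasing sequence
of lower brackets. The links of this chain are non-negative, so their lower tails
are sub-Gaussian and nothing has to be truncated. The resulting one-sided inequality
bounds the density-ratio error, the penalty, and the divergence error together, with
explicit constants and for finite samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two-sample testing, outlier detection, and covariate shift adaptation all require a
comparison of two densities $p$ and $p'$ that are known only through samples. One
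successful strategy is to fit the ratio $p/p'$ directly and to read off a divergence
from the fit \citep{KHS,NWJ}. Because this ratio may be unbounded, \citet{Yamada}
replaced it by the \emph{relative density-ratio}
\[
  \gs=\frac{p}{\alpha p+(1-\alpha)p'},
\]
which does not exceed $1/\alpha$. Their main theorem gives convergence rates for two
estimators of the associated \emph{relative Pearson (PE) divergence}, and shows how
the rates depend on $\|\gs\|_\infty$. It applies to any penalized model that contains
$\gs$, whose penalty dominates the sup-norm, and whose bracketing entropy grows
polynomially with exponent less than two.

The proof of that theorem follows the theory of penalized least squares in
\citet[Lemma~5.14 and Theorem~10.6]{vdG}; see \citet{KSS} for a related analysis of
the ratio estimator with $\alpha=0$. Much of the work lies inside the quoted results.
Brackets that are small in $L_2$ need not be small in the sup-norm, so Bernstein's
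inequality is too weak for the fine links of a chain. The classical remedy is
\emph{adaptive truncation} \citep{Bass,Ossiander,Pollard}, which stops the chain at a
depth that depends on both the function and the sample point. It is still used in
recent arguments that chain with lower brackets \citep{Girard}. Other analyses of
density-ratio and divergence estimation exploit the structure of a reproducing kernel
Hilbert space (RKHS) \citep{Zellinger,Liu,Ribero}, and so do not cover the general
models allowed by the theorem.

In this paper, we prove the whole theorem from first principles. The key observation
is that the running maximum of the lower brackets of a function forms a chain with
\emph{non-negative} links. The sample mean of a non-negative function has a
sub-Gaussian lower tail governed by its second moment alone, and the lower tail is
the only one we need. Plain chaining therefore works without truncation.

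Several of the ingredients are known. Nesting the brackets is a standard step in
bracketing arguments, and the lower-tail bound for non-negative variables is classical
\citep[see][]{Maurer}. The value of one-sided estimates in learning theory was
emphasized by \citet{Mendelson}. To avoid peeling, we subtract a quadratic
\emph{offset} and spend it on the first link of the chain, as in \citet{Liang} and
\citet{Balazs}. The comparison of the penalized objective at the estimator and at the
truth is also the starting point of \citet{Yamada}. Our contribution is to use
monotonicity to eliminate truncation, which we have not seen done elsewhere, and to
reduce the theorem to the single inequality that results.

Section~\ref{sec:formulation} fixes the estimators and the assumptions.
Section~\ref{sec:analysis} states the rates and compares the two proofs, and
Section~\ref{sec:conclusion} concludes. The complete proof is in
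Appendix~\ref{app}.

\section{Least-Squares Estimation of the Relative Pearson Divergence}
\label{sec:formulation}

This section recalls the setting of \citet[Appendix~A.1]{Yamada}.

\subsection{Problem Formulation}

We observe $n$ i.i.d.\ points from $P$ and $n'$ i.i.d.\ points from $P'$, with
empirical measures $P_n$ and $P'_{n'}$. Write $\nb=\min(n,n')$. For a probability
measure $Q$, write $Qf=\int f\,\mathrm{d}Q$ and $\|f\|_Q=(Qf^2)^{1/2}$, and let
$\mathbb{V}_Q[f]$ be the variance of $f$. Fix $\alpha\in[0,1]$ and put
\[
  S=\alpha P+(1-\alpha)P',\qquad S_{n,n'}=\alpha P_n+(1-\alpha)P'_{n'}.
\]
The relative density-ratio is $\gs=\mathrm{d}P/\mathrm{d}S$, and the quantity to be
estimated is
\[
  \PE=\tfrac12S(\gs-1)^2=\tfrac12P\gs-\tfrac12 .
\]

\subsection{Estimators and Assumptions}\label{sec:assumptions}

Let $\calG$ be a set of measurable functions, let $R:\calG\to[0,\infty)$ be a penalty,
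and let $\lambda>0$. The ratio estimator $\gh$ is any minimizer over $\calG$ of
\[
  \Jh(g)+\tfrac{\lambda}{2}R(g)^2,
  \qquad\text{where}\quad \Jh(g)=\tfrac12S_{n,n'}g^2-P_ng .
\]
The two divergence estimators are
\[
  \PEh=-\Jh(\gh)-\tfrac12,\qquad \PEt=\tfrac12P_n\gh-\tfrac12 .
\]

An \emph{$\epsilon$-bracket} in $L_2(Q)$ is a set $[l,u]=\{f: l\le f\le u\}$ with
$\|u-l\|_Q<\epsilon$. We write $\Hb(\calF,\epsilon,L_2(Q))$ for the logarithm of the
least number of such brackets that cover $\calF$, and
$\calG_M=\{g\in\calG: R(g)\le M\}$. The assumptions are the following.
\begin{description}
\item[(A1)] $\gs\in\calG$, and $\|g\|_\infty\le R(g)$ for all $g\in\calG$.
\item[(A2)] There are constants $A>0$ and $0<\gamma<2$ such that
\[
  \Hb(\calG_M,\epsilon,L_2(Q))\le A(M/\epsilon)^\gamma
  \qquad\text{for } 0<\epsilon\le M \text{ and } Q\in\{P,P'\}.
\]
\end{description}
Here $A$ names the constant in the condition $O((M/\epsilon)^\gamma)$ of
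\citet{Yamada}. The model need not be convex, and $R$ need not be a norm. We abbreviate
\[
  M_0=\|\gs\|_\infty,\qquad R_*=R(\gs),\qquad
  c=(1+\alpha)\sqrt{\mathbb{V}_P[\gs]}+(1-\alpha)\sqrt{\mathbb{V}_{P'}[\gs]} .
\]

\section{Non-Parametric Convergence Analysis}\label{sec:analysis}

We first state the rates and then explain where the new proof saves work.

\subsection{Theoretical Results}

Suppose that $\nb\to\infty$, $\lambda\to0$, and $\lambda^{-1}=o(\nb^{2/(2+\gamma)})$.
The theorem of \citet{Yamada} asserts that, under (A1) and (A2),
\begin{align}
  \PEh-\PE&=\Op\big(\nb^{-1/2}cM_0+\lambda\max\{1,R_*^2\}\big),\label{rate1}\\
  \PEt-\PE&=\Op\big(\lambda^{1/2}M_0^{1/2}\max\{1,R_*\}\notag\\
  &\qquad\quad+\lambda\max\{1,\,M_0^{(1-\gamma/2)/2},\,
     R_*M_0^{(1-\gamma/2)/2},\,R_*\}\big).\label{rate2}
\end{align}
Theorem~\ref{thm} in Appendix~\ref{app} is a finite-sample statement that contains both
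rates. It shows that the constants hidden in $\Op$ do not depend on $\alpha$, $P$,
$P'$, or the model. It also allows $\lambda$ to be as small as a constant multiple of
$\nb^{-2/(2+\gamma)}$.

\subsection{Interpretation}

The original proof rests on a bracketing maximal inequality, proved by adaptive
truncation, and on the modulus of continuity derived from it by peeling. It applies
that modulus to three empirical processes and solves an inequality with fractional
powers to bound $\|\gh-\gs\|_S$ and $R(\gh)$. It then substitutes these bounds back
into the three processes to control $\PEh$.

Our proof replaces the maximal inequality and the modulus of continuity by
Lemma~\ref{lem}, which uses only Markov's inequality, a union bound, and a convergent
series. The lemma gives the first of the inequalities
\[
  \tfrac14\|\gh-\gs\|_S^2-\tfrac{\lambda}{4}\big(R(\gh)^2+R_*^2\big)
  \le\Jh(\gh)-\Jh(\gs)\le\tfrac{\lambda}{2}\big(R_*^2-R(\gh)^2\big),
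\]
and the second holds by the definition of $\gh$. Comparing the outer terms bounds
$\|\gh-\gs\|_S$ and $R(\gh)$. The middle term is, up to sign and centered sample means
of two fixed functions, the error of $\PEh$. Thus the rate of $\PEh$ needs no further
uniform estimate.

We also note a consequence for the case where $\calG$ is a vector space and $R$ is a
norm, as in an RKHS. Differentiating the objective along $s\mapsto s\gh$ at $s=1$ gives
$S_{n,n'}\gh^2+\lambda R(\gh)^2=P_n\gh$, that is,
\[
  \PEh-\PEt=\tfrac{\lambda}{2}R(\gh)^2 .
\]
(A similar comparison is made for $L_2$-distance estimators by \citealp{LSDD}.) Since
$R(\gh)^2\le3R_*^2$ with probability tending to one by Eq.~\eqref{consequence} below,
$\PEt$ then attains the faster rate \eqref{rate1} as well.

\section{Conclusion}\label{sec:conclusion}

We gave a self-contained proof of the non-parametric convergence theorem for relative
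PE divergence estimation, keeping its assumptions and its dependence on $M_0$, $R_*$,
and $c$. The simplification comes from chaining monotonically and controlling only one
tail. Lemma~\ref{lem} does not refer to density-ratios, so it may also shorten the
analysis of other penalized estimators under bracketing conditions.

\appendix
\section{Technical Details of the Convergence Analysis}\label{app}

\subsection{Results}

Define the following constants, which depend only on $A$ and $\gamma$:
\[
  \rho=2^{\gamma/2-1}<1,\qquad C=\frac{9(A+1)}{(1-\rho)^2},\qquad K=32C .
\]

\begin{theorem}\label{thm}
Assume (A1) and (A2), and let $K\nb^{-2/(2+\gamma)}\le\lambda\le1$. For every $t>0$,
with probability at least $1-6\nb^2e^{-\nb\lambda/K}-2t^{-2}$,
\[
  |\PEh-\PE|\le\lambda R_*^2+\frac{t\,cM_0}{\sqrt{\nb}}
  \qquad\text{and}\qquad
  |\PEt-\PE|\le\frac{3+t}{2}\sqrt{\lambda M_0}\,R_* .
\]
In particular, Eqs.~\eqref{rate1} and \eqref{rate2} hold if $\lambda\to0$ and
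$\lambda^{-1}=o(\nb^{2/(2+\gamma)})$.
\end{theorem}

All the uniform estimates in the proof come from the next lemma.

\begin{lemma}\label{lem}
Let $Q_m$ be the empirical measure of $m$ i.i.d.\ points from $Q$. Let $\calF$ be a
class of functions with values in $[-1,1]$ such that
$\Hb(\calF,\epsilon,L_2(Q))\le A\epsilon^{-\gamma}$ for $0<\epsilon\le1$. If
$m^{-2/(2+\gamma)}\le\delta\le1$, then with probability at least $1-2e^{-m\delta}$,
\[
  (Q-Q_m)f\le\tfrac14Qf^2+C\delta\qquad\text{for all } f\in\calF .
\]
\end{lemma}

The events constructed below are defined by countably many inequalities for fixed
functions, so the measurability of suprema plays no role.

\subsection{Proof of Lemma~\ref{lem}}

Let $h$ be a bounded function and let $s>0$ satisfy $sh\ge-1$. Since
$e^{-x}\le1-x+x^2$ for $x\ge-1$, we have $Qe^{-sh}\le\exp(-sQh+s^2Qh^2)$. Markov's
inequality applied to $e^{sm(Q-Q_m)h}$ then gives, for $\tau>0$,
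\begin{equation}\label{chernoff}
  \Pr\Big[(Q-Q_m)h>sQh^2+\frac{\tau}{sm}\Big]\le e^{-\tau}.
\end{equation}
When $h\ge0$, every $s>0$ is allowed.

\paragraph{The chain.}
For each $k\ge0$, fix a minimal cover of $\calF$ by $\epsilon_k$-brackets, where
$\epsilon_k=2^{-k}\sqrt\delta$. Given $f\in\calF$, let $l_k$ be the lower end of a
bracket in the $k$-th cover that contains $f$, and set
\[
  f_k=\max\{-1,l_0,\dots,l_k\},\qquad h_0=f_0,\qquad h_k=f_k-f_{k-1}\quad(k\ge1).
\]
Then $-1\le f_0\le f_1\le\dots\le f$ and $\|f-f_k\|_Q\le\epsilon_k$. Hence
$0\le h_k\le f-f_{k-1}$ for $k\ge1$, and
\begin{equation}\label{links}
  Qh_0^2\le2Qf^2+2\delta,\qquad Qh_k^2\le4^{1-k}\delta\quad(k\ge1).
\end{equation}
The condition on $\delta$ says that $1\le\delta^{-\gamma/2}\le m\delta$. As $f$ ranges
over $\calF$, the number of possible functions $h_k$ is therefore at most
\[
  \exp\Big(A\sum_{j=0}^k\epsilon_j^{-\gamma}\Big)\le e^{At_k},
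  \qquad\text{where}\quad t_k=(k+1)2^{k\gamma}m\delta .
\]

\paragraph{The union bound.}
Apply Eq.~\eqref{chernoff} to every possible $h_k$, with $\tau=(A+1)t_k$ and
$s=s_k=2^{k(1+\gamma/2)}/8$. This is permitted because $s_0h_0\ge-1/8$ and the other
links are non-negative. Outside an event of probability at most
$\sum_{k\ge0}e^{-t_k}\le\sum_{k\ge0}e^{-(k+1)m\delta}\le2e^{-m\delta}$, we obtain
\[
  (Q-Q_m)h_k\le s_kQh_k^2+8(A+1)(k+1)\rho^k\delta
  \qquad\text{for all $f$ and $k$.}
\]
By Eq.~\eqref{links}, $s_0Qh_0^2\le\frac14Qf^2+\delta$, and $s_kQh_k^2\le\rho^k\delta$
for $k\ge1$. Summing over $k\le N$ yields
\[
  (Q-Q_m)f_N\le\tfrac14Qf^2+9(A+1)\delta\sum_{k\ge0}(k+1)\rho^k
  =\tfrac14Qf^2+C\delta .
\]
Finally, $f\ge f_N$ implies $(Q-Q_m)(f-f_N)\le Q(f-f_N)\le\epsilon_N$. Add the two
bounds and let $N\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm}}

Put $J(g)=\frac12Sg^2-Pg$. From $Pf=S(\gs f)$ and (A1), we have
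\begin{equation}\label{facts}
  J(g)-J(\gs)=\tfrac12\|g-\gs\|_S^2,\qquad
  \|f\|_P^2\le M_0\|f\|_S^2,\qquad 1=S\gs\le M_0\le R_*,
\end{equation}
as well as $\PE=-J(\gs)-\frac12$. Note also that $\nb\lambda\ge K\ge4$.

\paragraph{Step 1: Rescaling the lemma.}
Let $(Q,Q_m)$ be $(P,P_n)$ or $(P',P'_{n'})$, and let $M\ge R_*$ and $L>0$. Consider
functions $v_g$, indexed by $g\in\calG_M$, such that $v_{\gs}=0$ and
$|v_g-v_h|\le L|g-h|$ pointwise. The functions $v_g/(2LM)$ take values in $[-1,1]$. If
$g$ and $h$ lie in an $M\epsilon$-bracket $[l,u]$, then $v_g/(2LM)$ lies in the
$\epsilon$-bracket with ends $v_h/(2LM)\pm(u-l)/(2M)$. Fixing one $h$ in each bracket
and using (A2), we see that Lemma~\ref{lem} applies to these functions with
$\delta=\lambda/K$. Thus, with probability at least $1-2e^{-\nb\lambda/K}$,
\begin{equation}\label{scaled}
  (Q-Q_m)v_g\le\frac{Qv_g^2}{8LM}+\frac{\lambda LM}{16}
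  \qquad\text{for all } g\in\calG_M .
\end{equation}
We use this for the following choices, where $j=1,\dots,\nb^2$:
\[
\begin{array}{lccc}
  v_g & Q & M & L\\ \hline
  a_g=\frac{\alpha}{2}\big(g^2-(\gs)^2\big)-(g-\gs)\rule{0pt}{13pt}
     & P & \sqrt{j}\,R_* & 2M\\[3pt]
  b_g=\frac{1-\alpha}{2}\big(g^2-(\gs)^2\big) & P' & \sqrt{j}\,R_* & 2M\\[3pt]
  -|g-\gs| & P & 2R_* & 1
\end{array}
\]
The first two rows are admissible because $a_g$ and $b_g$ satisfy the Lipschitz
condition with the constants $1+\alpha M$ and $(1-\alpha)M$, both at most $2M$. Let $E$
be the event that all $2\nb^2+1$ instances of Eq.~\eqref{scaled} hold. Its probability
is at least $1-6\nb^2e^{-\nb\lambda/K}$.

\paragraph{Step 2: Bounding the objective from both sides.}
For $g\in\calG_M$, the same Lipschitz constants and Eq.~\eqref{facts} give
\begin{align*}
  Pa_g^2+P'b_g^2
  &\le(2+2\alpha M^2)\|g-\gs\|_P^2+(1-\alpha)M^2\|g-\gs\|_{P'}^2\\
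  &\le(2M_0+2M^2)\|g-\gs\|_S^2\le4M^2\|g-\gs\|_S^2 .
\end{align*}
Moreover, $P_na_g+P'_{n'}b_g=\Jh(g)-\Jh(\gs)$ and
$Pa_g+P'b_g=\frac12\|g-\gs\|_S^2$. Adding the instances of Eq.~\eqref{scaled} for $a_g$
and $b_g$, we find that on $E$,
\begin{equation}\label{lower}
  \Jh(g)-\Jh(\gs)\ge\tfrac14\|g-\gs\|_S^2-\tfrac{\lambda}{4}jR_*^2
  \qquad\text{if } R(g)^2\le jR_*^2,\ \ j\in\{1,\dots,\nb^2\}.
\end{equation}

This range of $j$ covers $\gh$. Indeed, by the definition of $\gh$,
\begin{equation}\label{upper}
  \Jh(\gh)-\Jh(\gs)\le\tfrac{\lambda}{2}\big(R_*^2-R(\gh)^2\big).
\end{equation}
Since $\Jh(\gh)\ge-R(\gh)$, $\Jh(\gs)\le R_*^2/2$, and $\lambda\le1$, it follows that
$\frac{\lambda}{2}R(\gh)^2\le R(\gh)+R_*^2$. If $R(\gh)\ge R_*$, the right-hand side is
at most $2R_*R(\gh)$. So in every case $R(\gh)\le4R_*/\lambda\le\nb R_*$.

Take the least $j\ge1$ with $R(\gh)^2\le jR_*^2$. Then $j\le\nb^2$ and
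$jR_*^2\le R(\gh)^2+R_*^2$, so Eqs.~\eqref{lower} and \eqref{upper} give, on $E$,
\[
  \tfrac14\|\gh-\gs\|_S^2-\tfrac{\lambda}{4}\big(R(\gh)^2+R_*^2\big)
  \le\Jh(\gh)-\Jh(\gs)\le\tfrac{\lambda}{2}\big(R_*^2-R(\gh)^2\big).
\]
Comparing the outer terms first, and then using $R(\gh)^2\le3R_*^2$ to bound the middle
term, we conclude that on $E$,
\begin{equation}\label{consequence}
  \|\gh-\gs\|_S^2+\lambda R(\gh)^2\le3\lambda R_*^2,
  \qquad |\Jh(\gh)-\Jh(\gs)|\le\lambda R_*^2 .
\end{equation}

\paragraph{Step 3: The two estimators.}
We have $\PEh-\PE=\Jh(\gs)-\Jh(\gh)+Z$, where
\[
  Z=J(\gs)-\Jh(\gs)
   =(P_n-P)\Big(\gs-\frac{\alpha}{2}(\gs)^2\Big)
    -(P'_{n'}-P')\Big(\frac{1-\alpha}{2}(\gs)^2\Big).
\]
On $[0,M_0]$, the maps $x\mapsto x-\alpha x^2/2$ and $x\mapsto(1-\alpha)x^2/2$ are
Lipschitz with constants $(1+\alpha)M_0$ and $(1-\alpha)M_0$. An $L$-Lipschitz map
multiplies a standard deviation by at most $L$, so the centered variable $Z$ has
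standard deviation at most $cM_0/\sqrt{\nb}$. By Chebyshev's inequality,
$|Z|\le t\,cM_0/\sqrt{\nb}$ except with probability at most $t^{-2}$. Together with
Eq.~\eqref{consequence}, this proves the first bound.

Next, $2(\PEt-\PE)=P_n(\gh-\gs)+(P_n-P)\gs$. On $E$, Eq.~\eqref{consequence} shows that
$\gh\in\calG_{2R_*}$, and hence $|\gh-\gs|\le4R_*$. The instance of Eq.~\eqref{scaled}
for $-|g-\gs|$, followed by Eqs.~\eqref{facts} and \eqref{consequence}, gives
\[
  P_n|\gh-\gs|\le\frac54P|\gh-\gs|+\frac{\lambda R_*}{8}
  \le\frac54\sqrt{3\lambda M_0}\,R_*+\frac{\lambda R_*}{8}
  \le3\sqrt{\lambda M_0}\,R_* .
\]
The variance of $(P_n-P)\gs$ is at most $M_0^2/\nb\le\lambda M_0R_*^2$, so a second use
of Chebyshev's inequality proves the second bound.

Finally, if $\lambda\to0$ and $\lambda^{-1}=o(\nb^{2/(2+\gamma)})$, then the condition
on $\lambda$ holds for all large $\nb$, and
$6\nb^2e^{-\nb\lambda/K}\le6\nb^2\exp(-\nb^{\gamma/(2+\gamma)})\to0$. Since $t$ is
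arbitrary, Eqs.~\eqref{rate1} and \eqref{rate2} follow. \qed

\end{document}
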